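\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\co}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{The Worst-Case Throughput of Inexact Proportional Scheduling in Multihop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Proportional Scheduler is a maximum stable policy for multihop switched networks that needs no routing information. It is defined by a concave optimization, which in practice can only be solved approximately. We ask what an approximate solution guarantees.

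Fix $\gamma<1$, and suppose that each link receives between $\gamma$ and $1$ times its exact service rate, the error being an arbitrary function of the queue sizes. Consider all schedule sets, and all networks with random order of service and fixed routes of at most $L$ links. We prove that the load up to which stability is guaranteed is exactly $\gamma\rho_L$, where $\rho_L$ is the best constant in an integral inequality for one line of $L$ queues. We show that $\rho_1=1$, that $\rho_2<1$, and that $\rho_L\sim(3.088\ldots)\log L/L$.

Thus, from two hops onwards, the guarantee does not approach full capacity as the error vanishes. With long routes, arbitrarily small errors can cause instability at arbitrarily small load. The unstable networks depend on $\gamma$, but for a given $L$ and a given load above $\rho_L$ their number of links is polynomial in $1/(1-\gamma)$.
\end{abstract}

\section{Introduction}\label{sec1}

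In a switched network only certain combinations of links can transmit together, and a policy picks one such schedule in each time slot. A policy is maximum stable if it stabilizes every load below capacity. For multihop networks the standard example is the BackPressure policy of Tassiulas and Ephremides \cite{TaEp92}, which keeps a separate queue for each route or destination at each node.

Walton \cite{Wa14} proposed the Proportional Scheduler as an alternative. It keeps one queue $Q_j$ for each link $j$, and draws a random schedule whose mean $\sigma^*(Q)$ solves Kelly's proportionally fair optimization \cite{Ke97},
\[
\text{maximize}\qquad \sum_j Q_j\log s_j\qquad\text{over the feasible rate vectors } s.
\]
Building on entropy arguments of Bramson \cite{Br96} and Massouli\'e \cite{Ma07}, he proved that its fluid model is stable at every load below capacity. Bramson, D'Auria and Walton \cite{BDW17} proved maximum stability when the queues are FIFO.

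These results concern the exact optimizer. For implementation, the last section of \cite{Wa14} suggests approximating the optimizer by an interior point method, or tracking it online. This raises a question: \emph{how much throughput does an approximate Proportional Scheduler guarantee?}

For BackPressure the answer is well known. Schedules that attain a fraction $\gamma$ of the maximum weight stabilize a fraction $\gamma$ of the capacity region, whatever the routes; see Lin and Shroff \cite{LiSh06} and Georgiadis, Neely and Tassiulas \cite{GNT06}. Lan, Lin, Chiang and Lee \cite{LLCL11} prove guarantees of a similar kind for suboptimal utility maximization in bandwidth sharing networks, where each job leaves after one service. One might expect the same of the Proportional Scheduler. We show that this is true for one hop and false for two or more, and we find the correct guarantee.

\subsection{Policies and Results}

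We call a policy \emph{$\gamma$-accurate} if its mean service rates $s(Q)$ satisfy
\[
\gamma\,\sigma^*_j(Q)\le s_j(Q)\le\sigma_j^*(Q)\qquad\text{for every link } j.
\]
For $\gamma=0.99$, one may picture the exact scheduler with each transmission cancelled with a state-dependent probability of at most one percent. We also use a weaker notion, \emph{$\gamma$-optimality}, which asks only that the first order optimality condition holds up to a factor $\gamma$.

For routes of at most $L$ links and any $\gamma<1$, the two notions have the same worst-case threshold $\gamma\rho_L$. Below this load, every $\gamma$-optimal policy with random order of service is stable on every network (Theorem \ref{T1}). Above it, some $\gamma$-accurate policy is transient on some network (Theorem \ref{T2}). The constants satisfy $\rho_1=1$, $\rho_2\le 44/45$, $\rho_{50}<1/2$ and
\[
\rho_L\sim 2c_*\frac{\log L}{L},\qquad c_*=\min_{z>0}\frac{e^z-1}{z^2}=1.544\ldots
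\]
(Theorem \ref{T3}). So for $L\ge2$ the guaranteed load is discontinuous in the accuracy. It is $1$ for the exact policy, but it tends to $\rho_L<1$ as $\gamma\uparrow1$.

\subsection{Contributions}

Subcritical networks that are unstable through growing oscillations go back to Lu and Kumar \cite{LuKu91} and Rybko and Stolyar \cite{RySt92}. The closest example for switched networks is that of Bramson, D'Auria and Walton \cite{BDW21}, for MaxWeight. The policies in those examples are far from proportional fairness. Ours agree with it to any prescribed relative error, on every link and in every state. We know of no earlier result on the worst-case throughput of inexact proportional fairness with routing.

The main new step is a local-to-global construction. We start from one excursion of a single fluid route, which satisfies one necessary inequality on average. From it we build a periodic motion of a whole network that is almost proportionally fair at every instant. To do so we run copies of the excursion at frequencies $1,2,4,\dots$ with geometrically decreasing backlogs. Whenever a slow copy would gain from a change of schedule, the faster copies would lose from it.

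Three of our devices have classical antecedents. The dyadic sum creates a cusp in the same way as Takagi's function \cite{Ta03}. A cycle of best responses with geometrically lengthening phases is the mechanism of Shapley's example for fictitious play \cite{Sh64}. Our stability proof is a dissipation inequality in the sense of Willems \cite{Wi72}, combined with the fluid limit method of Dai \cite{Da95}.

To summarize:
\begin{itemize}
\item We determine the worst-case throughput of inexact Proportional Schedulers, for every $\gamma<1$ and every bound on route length, in terms of a variational constant $\rho_L$.
\item We show that no tolerance chosen independently of the network recovers nearly full throughput, even with two-hop routes.
\item We find the asymptotics of $\rho_L$, including the leading constant.
\end{itemize}
The instability results are worst-case statements about schedule sets and errors. We do not claim that any particular solver makes the errors that we construct.

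\subsection{Organization}

Section \ref{sec2} sets up the network, and Section \ref{sec3} defines the policies and the constants $\rho_L$. The three theorems are stated in Section \ref{sec4} and proved in Sections \ref{sec5}, \ref{sec6} and \ref{sec7}. Section \ref{sec7} does not depend on the two sections before it.

\section{Switch Network Notation}\label{sec2}

We use the multihop model of \cite{Wa14}. Time is slotted, $|\cdot|$ is the $L_1$-norm, and vector inequalities are componentwise.

There is a finite set of links $\mJ$ and a finite set of schedules $\mS\subset\bZ_+^\mJ$. As in \cite{BDW17}, we assume that each link is served by some schedule, and that any vector in $\bZ_+^\mJ$ below a schedule is a schedule. We write $\co{\mS}$ for the convex hull of $\mS$ and $\sigma_{\max}$ for the largest entry of a schedule. The schedules available at queue sizes $Q$ form the set $\mS_Q=\{\sigma\wedge Q:\sigma\in\mS\}$.

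A route $r\in\mR$ is a sequence of distinct links, and every link lies on some route. The vectors of arrivals to the routes are i.i.d.\ over time, with finite variances and means $a_r>0$. Put $\bar a_j=\sum_{r\ni j}a_r$. The \emph{load} of the network is
\[
\min\{\rho>0:\ \bar a\in\rho\co{\mS}\}.
\]
So $\bar a$ is in the interior of $\co{\mS}$ exactly when the load is less than $1$.

Let $X_{jr}(t)$ be the number of route $r$ packets waiting at link $j$, and let $Q_j(t)=\sum_{r\ni j}X_{jr}(t)$. A \emph{policy} assigns to each $Q$ a probability distribution on $\mS_Q$, whose mean we denote by $s(Q)$. In each slot a schedule $\sigma$ is drawn from this distribution, and $\sigma_j$ packets are selected uniformly at random from each queue $j$. These move to the next link on their routes or leave the network. New packets then join the first link on their routes.

The process $X$ is a Markov chain. We call it \emph{positive recurrent} if some finite set of states is reached, at a positive time of finite mean, from every initial state.

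\section{Switch Policies}\label{sec3}

\subsection{Exact and Inexact Proportional Schedulers}

The Proportional Scheduler has mean rates $\sigma^*(Q)$, the maximizer of $\sum_{j:Q_j>0}Q_j\log s_j$ over $s\in\co{\mS_Q}$. For $\gamma\in(0,1]$, a policy is \emph{$\gamma$-optimal} if, for all $Q$, we have $s_j(Q)>0$ whenever $Q_j>0$, and
\begin{equation}\label{opt}
\sum_{j:Q_j>0}Q_j\frac{\sigma_j}{s_j(Q)}\le\frac{|Q|}{\gamma}\qquad\text{for all }\sigma\in\co{\mS_Q}.
\end{equation}
That is, $s(Q)$ attains a fraction $\gamma$ of the maximum weight when the weights are the gradient of the objective. For $\gamma=1$ this is the first order condition that characterizes $\sigma^*(Q)$. By Jensen's inequality, \eqref{opt} puts the objective within $|Q|\log(1/\gamma)$ of its maximum.

A policy is \emph{$\gamma$-accurate} if $\gamma\sigma^*(Q)\le s(Q)\le\sigma^*(Q)$ for all $Q$. Any such rates can be realized by drawing a schedule with mean $\sigma^*(Q)$ and cancelling transmissions at random. The first order condition for $\sigma^*(Q)$ shows that a $\gamma$-accurate policy is $\gamma$-optimal.

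\subsection{Fluid Model of One Route}

Consider $L$ fluid queues in a line, fed at rate $1$. A \emph{path} is a Lipschitz function $q$ from an interval to $\bR_+^L$ such that, almost everywhere,
\[
s_j:=1-\dot W_j\ge0,\qquad\text{where } W_j=q_1+\dots+q_j .
\]
So $\dot q_j=s_{j-1}-s_j$ with $s_0=1$, and $s_j$ is the service rate of queue $j$. There is no scheduling constraint. Define
\[
\area(q)=\int\sum_{j}q_j\,dt,\qquad \cost(q)=\int\sum_{j}\frac{q_j}{s_j}\,dt,
\]
with $0/0=0$, and $x/0=\infty$ for $x>0$. Our constant is
\begin{equation}\label{rhoL}
\rho_L=\inf\frac{\cost(q)}{\area(q)},
\end{equation}
where the infimum is over paths on intervals $[0,T]$ with $q(0)=0$ and $\area(q)>0$. In words, $1/\rho_L$ is the largest harmonic mean service rate, weighted by backlog, that can occur in an initially empty line. An extra queue can be kept empty, so $\rho_L$ is nonincreasing in $L$.

\subsubsection*{Two-Link Example}

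Let $q$ move linearly through the points $(0,0)$, $(1,0)$, $(0,1)$, $(0,0)$, as follows.
\[
\begin{array}{c|cccc}
\text{stage}&\text{duration}&(s_1,s_2)&\area&\cost\\ \hline
\text{fill}&6&(5/6,\,5/6)&3&18/5\\
\text{transfer}&5&(6/5,\,1)&5&55/12\\
\text{drain}&5&(1,\,6/5)&5/2&25/12
\end{array}
\]
The total cost is $154/15$ and the total area is $21/2$. Hence $\rho_2\le44/45$. The backlog is built up once, under slow service, and then receives fast service twice.

\section{Main Results}\label{sec4}

\begin{theorem}\label{T1}
Let $\gamma\in(0,1]$. Suppose that every route has at most $L$ links and that the load is less than $\gamma\rho_L$. Then $X$ is positive recurrent under every $\gamma$-optimal policy.
\end{theorem}

\begin{theorem}\label{T2}
Let $\gamma\in(0,1)$ and $\rho>\gamma\rho_L$. There is a network with Poisson arrivals, routes of at most $L$ links and load at most $\rho$, and there is a $\gamma$-accurate policy for it, such that from every initial state
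\[
{\mathbb P}\Big(\liminf_{t\to\infty}|Q(t)|/t>0\Big)>0.
\]
In particular, every state is transient. If $L\ge2$ and $\rho>\rho_L$ are fixed and $\gamma\uparrow1$, the number of links can be bounded by a polynomial in $1/(1-\gamma)$.
\end{theorem}

\begin{theorem}\label{T3}
We have $\rho_1=1$, and $1/L\le\rho_L\le44/45$ for $L\ge2$. Moreover, $\rho_{50}<1/2$ and
\[
\lim_{L\to\infty}\frac{L\rho_L}{\log L}=2c_*=3.088\ldots
\]
\end{theorem}

In the networks of Theorem \ref{T2}, all packets at a link have the same remaining route. The order of service is therefore irrelevant, and that theorem also applies to the FIFO networks of \cite{BDW17}.

It may help to say informally why the entropy proof in \cite{Wa14} does not survive small errors. The gradient of the entropy is the vector of logarithms of the exact service rates, normalized by the arrival rates. A relative error at a link therefore changes the drift of the entropy in proportion to the traffic through the link, however short its queue. We use links with heavy traffic and little backlog to inject entropy, and a cascade of frequencies to pass it to the links that hold the backlog.

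\section{Proof of Theorem \ref{T1}}\label{sec5}

Let $\rho<\gamma\rho_L$ be the load. We show that every fluid limit satisfies one inequality, and that by \eqref{rhoL} this inequality cannot be sustained for long.

\subsection{Fluid Model}

Take initial states with $|X(0)|=c\to\infty$, and let $\bar X^{c}(t)=X(\lfloor ct\rfloor)/c$. We write $j_-$ for the link before $j$ on the route under consideration.

\begin{proposition}[Fluid Limit]\label{P1}
The processes $\bar X^c$ are tight for uniform convergence on compact intervals. Any limit $x$ is almost surely Lipschitz, and there are bounded functions $v_{jr}\ge0$ such that, for almost every $t$,
\begin{equation}\label{fluid}
\dot x_{jr}=v_{j_-r}-v_{jr},\qquad \sum_{r}\sum_{j\in r}\frac{a_rx_{jr}}{v_{jr}}\le\frac\rho\gamma\,|x|.
\end{equation}
Here $v_{j_-r}=a_r$ if $j$ is the first link of $r$.
\end{proposition}

\begin{proof}
In state $X$, the mean number of route $r$ packets served at link $j$ is $u_{jr}=s_j(Q)X_{jr}/Q_j$, or $0$ if $Q_j=0$. Write $\bar a/\rho$ as a convex combination of schedules $\sigma$, and replace each of them by $\sigma\wedge Q$. This gives a point of $\co{\mS_Q}$ that agrees with $\bar a/\rho$ on every link with $Q_j\ge\sigma_{\max}$. So \eqref{opt} gives
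\begin{equation}\label{pre}
\sum_{(j,r):X_{jr}\ge\sigma_{\max}}\frac{a_rX_{jr}}{u_{jr}}
\le\sum_{j:Q_j\ge\sigma_{\max}}\frac{\bar a_jQ_j}{s_j(Q)}\le\frac\rho\gamma|X|.
\end{equation}

Let $V^c_{jr}(t)=\int_0^tu_{jr}(X(\lfloor ct'\rfloor))\,dt'$. These functions are $\sigma_{\max}$-Lipschitz. By Doob's inequality, the scaled cumulative departures differ from $V^c_{jr}$, and the scaled arrivals differ from $a_rt$, by terms that vanish in probability uniformly on compact intervals. So $(\bar X^c,V^c)$ is tight. Any limit $(x,V)$ is Lipschitz and satisfies the first part of \eqref{fluid} with $v=\dot V$. By Skorokhod's representation we may assume almost sure convergence.

Fix a time $t$ at which $V$ is differentiable. Let $I=\{(j,r):x_{jr}(t)>0\}$ and take constants $d_{jr}\ge0$. For small $h$ and large $c$, every class in $I$ has at least $\sigma_{\max}$ packets throughout the scaled interval $[t,t+h]$. On that interval, \eqref{pre} and the arithmetic-geometric mean inequality give
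\[
\sum_{(j,r)\in I}\Big(2\sqrt{d_{jr}a_r\bar X^c_{jr}}-d_{jr}\dot V^c_{jr}\Big)\le\frac\rho\gamma|\bar X^c|.
\]
Average over the interval, let $c\to\infty$, and then let $h\to0$. Taking the supremum over the $d_{jr}$ gives the second part of \eqref{fluid}.
\end{proof}

\subsection{Fluid Stability}

\begin{proposition}[Fluid Stability]\label{P2}
There is a $T$ such that every solution of \eqref{fluid} with $|x(0)|\le1$ has $x(t)=0$ for all $t\ge T$.
\end{proposition}

\begin{proof}
Let $q$ be a path on at most $L$ queues with an arbitrary initial state. Precede it by the linear path from $0$ to $q(0)$ of duration $2|q(0)|$. This prefix has all rates at least $1/2$, so its cost is at most $2|q(0)|^2$. Hence
\[
\cost(q)\ge\rho_L\area(q)-2|q(0)|^2.
\]
For each route $r$, apply this to $q=(x_{jr}/a_r:j\in r)$ on an interval $[t,t']$. Multiply by $a_r$, sum over $r$, use \eqref{fluid}, and let $t'\to\infty$. We obtain
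\begin{equation}\label{diss}
\int_t^\infty|x|\le K|x(t)|^2,\qquad K=\frac{2}{(\rho_L-\rho/\gamma)\min_ra_r}.
\end{equation}
So $|x|$ falls to $|x(t)|/2$ within a time $2K|x(t)|$ after $t$. By iteration and continuity, $x$ reaches $0$ by time $4K$. By \eqref{diss} it then stays there.
\end{proof}

\subsection{Positive Recurrence}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $T$ in Proposition \ref{P2} to be an integer. Then $|\bar X^c(T)|\to0$ in probability along every sequence of initial states with $c\to\infty$. This variable is at most $1$ plus the scaled arrivals, so it is bounded in $L_2$, and its mean also tends to $0$. Thus
\[
\bE\big|X(T|X(0)|)\big|\le\tfrac12|X(0)|
\]
for all but finitely many initial states. Also $\bE|X(1)|<\infty$ for every initial state. These two conditions imply positive recurrence by the multiplicative Foster criterion \cite[Proposition 4.6]{Br08}.
\end{proof}

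\section{Proof of Theorem \ref{T2}}\label{sec6}

For $L=1$ we have $\rho_1=1$ by Theorem \ref{T3}. It suffices to take one link with $\mS=\{0,1\}$, arrival rate $\rho$ and $s=\gamma\sigma^*$. So let $L\ge2$, and fix $\mu$ with
\[
\rho_L<\mu<\min\{1,\rho/\gamma\}.
\]
In Sections \ref{s61} and \ref{s62}, constants and $O(\cdot)$ terms depend only on $L$ and $\mu$.

A \emph{cycle} consists of a collection of disjoint routes with positive arrival rates, together with smooth $1$-periodic functions $q_j(\theta)\ge0$ and $s_j(\theta)>0$ such that $\dot q_j=s_{j_-}-s_j$. We write $a_j$ for the arrival rate of the route through $j$, and we set $s_{j_-}=a_j$ on the first link of a route.

We first build a cycle that nearly satisfies the first order condition of proportional fairness. We then add links that force the exact optimizer to follow this cycle. Finally, we turn the cycle into a growing spiral for the Markov chain.

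\subsection{A Cascade of Excursions}\label{s61}

\begin{lemma}\label{L1}
There is a smooth path $p$ on $\bR$, vanishing outside $(0,1)$, whose rates $u_j$ are bounded away from $0$ and which has $\cost(p)<\mu\area(p)$.
\end{lemma}

\begin{proof}
By \eqref{rhoL}, some path $q$ on $[0,T]$ with $q(0)=0$ has $\cost(q)<\mu\area(q)$. Each of the following steps preserves this strict inequality when $\epsilon$ is small.

Append a linear return to $0$ of duration $\epsilon$. Its rates are at least $1$, so it costs at most $\epsilon|q(T)|$. Extend the path by $0$ to $\bR$. Next replace $q$ by $(1-\epsilon)q$. The rates become $(1-\epsilon)s_j+\epsilon$, the cost does not increase, and the area is multiplied by $1-\epsilon$.

Now convolve with a smooth probability density of small compact support. As the support shrinks, the queue sizes converge uniformly, while the rates converge in $L_1$ and remain at least $\epsilon$. So the cost and the area converge. Lastly, translate time and rescale by $q(t)\mapsto hq(t/h)$, which multiplies both cost and area by $h^2$.
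\end{proof}

Put $c=1-\cost(p)/\area(p)$, so that $1-c<\mu$ and $c>0$. Define
\[
\phi(x)=\frac1{\area(p)}\int\sum_jp_j(t)\Big(\frac{u_j(t+x)}{u_j(t)}-1\Big)dt .
\]
This is the first order gain in the proportionally fair objective from advancing the service rates by a time $x$. The function $\phi$ is Lipschitz and $\phi(0)=0$, so $\phi(x)\le B|x|$ for some $B>0$. Since $u_j=1$ outside $(0,1)$, we have $\phi(x)=-c$ for $|x|\ge1$.

For $h\in(0,1/4]$, let $p^h$ and $u^h$ be the $1$-periodic functions that equal $hp(t/h)$ and $u(t/h)$ on $[0,1]$. They describe a short excursion followed by a long idle period. The area per period is $A_h=h^2\area(p)$. The $1$-periodic function
\[
\Phi(\tau)=\frac1{A_h}\int_0^1\sum_jp^h_j(t)\Big(\frac{u^h_j(t+\tau)}{u^h_j(t)}-1\Big)dt
\]
equals $\phi(\tau/h)$ for $|\tau|\le1/2$. It may be positive near the integers. The next lemma shows that higher frequencies cancel almost all of this gain.

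\begin{lemma}\label{L2}
There are $h\in(0,1/4]$ and $\lambda\in(0,1)$ such that, for all $K\ge1$ and $\tau\in\bR$,
\[
\sum_{k=0}^{K-1}\lambda^k\,\Phi(2^k\tau)\le8B\lambda^K.
\]
\end{lemma}

\begin{proof}
Define
\[
\chi(x)=\begin{cases}4Bx,&0\le x\le2,\\ \max\{8B-\frac c2\log_2(x/2),\,0\},&x\ge2.\end{cases}
\]
Then $0\le\chi\le8B$, and $\chi(2x)\ge\chi(x)-c/2$ for all $x$. Choose $h\le 1/4$ so that $\chi(x)=0$ for $x\ge1/(4h)$. Choose $\lambda\in[5/8,1)$ so that $8B(1-\lambda)\le c/2$. Let $\|\tau\|$ be the distance from $\tau$ to $\bZ$. We claim that
\begin{equation}\label{cob}
\Phi(\tau)\le\lambda\,\chi(\|2\tau\|/h)-\chi(\|\tau\|/h).
\end{equation}
Put $x=\|\tau\|/h$. If $x\ge1/(4h)$, the left side is $-c$ and the right side is nonnegative. Otherwise $\|2\tau\|/h=2x$. If $x\le1$, the right side is $(8\lambda-4)Bx\ge Bx\ge\Phi(\tau)$. If $1<x<1/(4h)$, the right side is at least $\chi(2x)-c/2-\chi(x)\ge-c=\Phi(\tau)$. This proves \eqref{cob}.

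Apply \eqref{cob} at $2^k\tau$ and multiply by $\lambda^k$. The sum over $k<K$ telescopes to $\lambda^K\chi(\|2^K\tau\|/h)-\chi(\|\tau\|/h)$, which is at most $8B\lambda^K$.
\end{proof}

\begin{proposition}\label{P3}
There are constants $c_1\in(0,1)$ and $C_1$ such that, for every small $\delta>0$, there is a cycle with routes of $L$ links that satisfies, for all $\theta$ and $\theta'$,
\begin{align}
\sum_jq_j(\theta)\Big(\frac{s_j(\theta')}{s_j(\theta)}-1\Big)&\le\delta,\label{c1}\\
\sum_jq_j(\theta)\Big(\frac{a_j/\mu}{s_j(\theta)}-1\Big)&\le-c_1.\label{c2}
\end{align}
It has at most $\delta^{-C_1}$ links. Further, $|q|\le2$, $C_1^{-1}\le s_j/a_j\le C_1$ and $|\frac d{d\theta}\log s_j|\le\delta^{-C_1}$.
\end{proposition}

\begin{proof}
Take $h$ and $\lambda$ from Lemma \ref{L2}. Let $K$ be the least positive integer with $8B\lambda^K\le\delta/2$. Put $N=\lceil\delta^{-2}\rceil$, $Z=\sum_{k<K}\lambda^k$ and $z_k=\lambda^k/(NZA_h)$.

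For $0\le k<K$ and $0\le i<N$, create a route with arrival rate $2^kz_k$, on which
\[
q(\theta)=z_k\,p^h(2^k\theta+i/N),\qquad s(\theta)=2^kz_k\,u^h(2^k\theta+i/N).
\]
These routes form a cycle. Sums over $i$ are Riemann sums of periodic functions with a common Lipschitz constant. So, uniformly in $\theta$ and $\theta'$,
\begin{gather*}
|q(\theta)|=1+O(1/N),\qquad \sum_j\frac{q_j(\theta)a_j}{s_j(\theta)}=1-c+O(1/N),\\
\sum_jq_j(\theta)\Big(\frac{s_j(\theta')}{s_j(\theta)}-1\Big)=\frac1Z\sum_{k<K}\lambda^k\Phi\big(2^k(\theta'-\theta)\big)+O(1/N).
\end{gather*}
Since $Z\ge1$, Lemma \ref{L2} gives \eqref{c1}. The first line gives \eqref{c2} with $c_1=\frac12(1-(1-c)/\mu)$. The remaining bounds hold because there are $LKN$ links, $K=O(\log(1/\delta))$, and $u^h$ is a fixed smooth positive periodic function.
\end{proof}

\subsection{Locating the Exact Optimizer}\label{s62}

Our schedules will be the rate vectors of the cycle, together with $a/\mu$. The last vector makes the load small, while \eqref{c2} makes it unattractive to the scheduler. Inequality \eqref{c1} controls the objective, but not the rates of links with short queues. To control these too, we add single-hop links that mark the current phase.

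\begin{proposition}\label{P4}
There is a constant $C_2$ with the following property. For every small $\eta>0$ there are a cycle with at most $\eta^{-C_2}$ links and routes of at most $L$ links, a finite set $\Sigma$ of positive vectors with $a/\mu\in\Sigma$, and a number $\zeta>0$, such that:
\begin{enumerate}
\item[(i)] One route is a single link $0$, the \emph{clock}, with $q_0=0$ and $s_0=a_0=1$.
\item[(ii)] Let $\Sigma'$ be obtained by moving each vector of $\Sigma$ by at most $\zeta$. Let $q'$ be a positive vector with $|q'-q(\theta)|\le\zeta$. Then the maximizer $\sigma'$ of $\sum_jq'_j\log\sigma_j$ over $\co{\Sigma'}$ satisfies
\[
1-4\eta\le\sigma'_j/s_j(\theta)\le1+4\eta\qquad\text{for all }j.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $m=\mu c_1/4$ and $\delta=m\eta/4$. Take the cycle of Proposition \ref{P3}, and call its links the \emph{main} links. Let $n=\lceil\delta^{-C_1-3}\rceil$. On a main link, $\log s_j$ changes by at most $\delta^3$ over an interval of length $1/n$.

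Add the clock, and add single-link routes $i\in\bZ/n\bZ$, which we call \emph{markers}. Let $(\psi_i)$ be a smooth partition of unity on $\bR/\bZ$, with $\psi_i$ vanishing outside $(\frac{i-1}n,\frac{i+1}n)$. Set
\[
q_i=m\psi_i,\qquad a_i=b,\qquad s_i=b-\dot q_i,
\]
where $b$ is so large that $|\dot q_i|\le\eta b$. The number of links is polynomial in $1/\eta$.

Let $\Sigma$ consist of $a/\mu$ and vectors $\sigma^k$, $k\in\bZ/n\bZ$. The vector $\sigma^k$ equals $s_j(k/n)$ on each main link $j$, and $1$ on the clock. It equals $(1+\eta)b$ on markers $k$ and $k+1$, and $b$ on the other markers.

Fix $\theta\in[\frac kn,\frac{k+1}n]$. Then all of the markers' backlog $m$ is on markers $k$ and $k+1$. Call $\sigma^{k-1},\sigma^k,\sigma^{k+1}$ \emph{near}, and the other members of $\Sigma$ \emph{far}. Consider the affine function
\[
\Psi(\sigma)=\sum_jq_j(\theta)\Big(\frac{\sigma_j}{\sigma^k_j}-1\Big).
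\]
For $\sigma\in\Sigma$, replacing $\sigma_j^k$ by $s_j(\theta)$ on the main links changes $\Psi(\sigma)$ by $O(\delta^3)$. There are three cases.
\begin{itemize}
\item For near $\sigma$, the main links contribute $O(\delta^3)$ and the markers at most $0$.
\item For far $\sigma^l$, the main links contribute at most $\delta+O(\delta^3)$, by \eqref{c1}. The markers contribute $-m\eta/(1+\eta)\le-2\delta$.
\item For $a/\mu$, the main links contribute at most $-c_1+O(\delta^3)$, by \eqref{c2}. The markers contribute at most $m/\mu=c_1/4$.
\end{itemize}
So $\Psi\le O(\delta^3)$ on near vectors, and $\Psi\le-\delta+O(\delta^3)$ on far vectors. Also, for small $\eta$, every near vector has $|\sigma_j/s_j(\theta)-1|<3\eta$ for all $j$, and every far vector has $\sigma_j/s_j(\theta)=O(1)$.

By continuity and compactness, we can choose $\zeta$, independent of $\theta$, so that these bounds persist when $q(\theta)$ and $\Sigma$ are replaced by $q'$ and $\Sigma'$. We keep the notation $\sigma^k$ and $\Psi$ for the perturbed objects.

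Write $\sigma'$ as a convex combination of members of $\Sigma'$, and let $\pi$ be the total weight on the far ones. Optimality of $\sigma'$ and the bound $\log x\le x-1$ give
\[
0\le\sum_jq'_j\log\frac{\sigma'_j}{\sigma^k_j}\le\Psi(\sigma')\le O(\delta^3)-\pi\delta.
\]
Hence $\pi=O(\delta^2)=O(\eta^2)$, and (ii) follows for small $\eta$.
\end{proof}

\subsection{Transience}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Proposition \ref{P4} with $\eta$ so small that
\begin{equation}\label{eta}
\gamma\le1-10\eta,\qquad \gamma\mu(1+\eta)(1+5\eta)\le\rho.
\end{equation}
If $\rho>\rho_L$ is fixed and $\gamma\uparrow1$, we may fix $\mu<\rho$ and take $\eta=(1-\gamma)/10$. This choice satisfies \eqref{eta} and gives the polynomial bound on the number of links.

\emph{Schedules.} Put $\kappa=1/(\gamma(1+5\eta))$. By \eqref{eta}, $\kappa(1-5\eta)\ge1$. Choose $\Sigma'$ as in (ii) by increasing the entries of $\Sigma$ slightly, so that $\kappa\Sigma'$ is rational. Let $M$ be a common denominator. Let $\mS$ consist of all vectors in $\bZ_+^\mJ$ that lie below a member of $M\kappa\Sigma'$.

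If every $Q_j\ge\sigma_{\max}$, then $\mS_Q=\mS$. Since the objective is increasing, we then have $\sigma^*(Q)=M\kappa\sigma'$, where $\sigma'$ is the maximizer over $\co{\Sigma'}$ for any positive multiple $q'$ of $Q$.

\emph{Rates.} For $\beta>0$ define
\[
q^+_j=q_j+\beta,\qquad \tilde s_j=s_j+\beta\sum_{i\preceq j}(1-q_i^+),
\]
where $i\preceq j$ means that $i$ equals $j$ or precedes it on its route. Fix $\beta$ so small that $|q^+-q|\le\zeta/2$, that $L\beta\le\eta a_j$ for all $j$, and that (ii) holds with $\tilde s$ and $5\eta$ in place of $s$ and $4\eta$. By the choice of $\kappa$,
\begin{equation}\label{sand}
\gamma\sigma^*(Q)\le M\tilde s(\theta)\le\sigma^*(Q)
\end{equation}
whenever every $Q_j\ge\sigma_{\max}$ and some positive multiple of $Q$ is within $\zeta/2$ of $q^+(\theta)$.

\emph{Arrivals.} Give each route of the cycle Poisson arrivals at $M$ times its rate. At every link, add a Poisson stream of rate $M\beta$ that follows the rest of the route through that link. All streams are independent. The next link of a packet depends only on its current link, so $Q$ is itself a Markov chain. We have $\bar a\le(1+\eta)Ma$ and $M\kappa a/\mu\in\co{\mS}$. So the load is at most $(1+\eta)\mu/\kappa$, which is at most $\rho$ by \eqref{eta}.

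\emph{Policy.} For $t>0$ let
\[
\theta(t)=\beta^{-1}\log t,\qquad y(t)=M\beta t\,q^+(\theta(t)).
\]
Then $\dot y(t)=M(\dot q+\beta q^+)(\theta(t))$. By the definition of $\tilde s$, this is the mean one-slot increment of $Q$ under the rates $M\tilde s(\theta(t))$. On the clock, $y_0(t)=M\beta^2t$.

In state $Q$, the policy computes $\hat t=Q_0/(M\beta^2)$. If $\hat t>0$ and \eqref{sand} holds with $\theta=\theta(\hat t)$, it uses the rates $M\tilde s(\theta(\hat t))$, and we say that it \emph{follows the spiral}. Otherwise it uses $\sigma^*(Q)$. This policy is $\gamma$-accurate.

\emph{Divergence.} From here on, $O(\cdot)$ terms may depend on the network, but not on $\epsilon$, $t_0$ or $t$. Take a small $\epsilon>0$ and an integer $t_0\ge1/\epsilon$. Start the chain at time $t_0$ in the state $\lfloor y(t_0)\rfloor$, and let $Y$ be the martingale part of $Q$, with $Y(t_0)=0$. Its increments have bounded second moments. Doob's inequality on the intervals $[2^kt_0,2^{k+1}t_0]$ shows that the event
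\[
E=\{|Y(t)|\le\epsilon t\text{ for all }t\ge t_0\}
\]
has probability at least $1-O(1/(\epsilon^2t_0))$.

We show by induction that, on $E$, the policy always follows the spiral. Suppose that it has done so at times $t_0,\dots,t-1$. The mean increment of the clock has then been exactly $M\beta^2$ in each slot. So, for $t_0\le t'\le t$,
\[
\hat t(t')=t'(1+O(\epsilon)),\qquad \theta(\hat t(t'))=\theta(t')+O(\epsilon).
\]
The function $\dot q+\beta q^+$ is Lipschitz. Hence the mean increment of $Q$ at each time $t'<t$ is $y(t'+1)-y(t')+O(\epsilon)$. Summing gives
\begin{equation}\label{track}
Q(t)=y(t)+O(\epsilon t),\qquad \frac{Q(t)}{M\beta t}=q^+\big(\theta(\hat t(t))\big)+O(\epsilon).
\end{equation}
Fix $\epsilon$ so that the last error is at most $\min\{\zeta,\beta\}/2$ in norm. Then $Q_j(t)\ge M\beta^2t/2\ge\sigma_{\max}$ for all $j$, provided $t_0$ is large. So \eqref{sand} holds and the policy follows the spiral at time $t$. This completes the induction.

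Thus, for all large $t_0$, every queue grows linearly with probability at least $1/2$ when the chain starts from $\lfloor y(t_0)\rfloor$. Any given state lies below $\lfloor y(t_0)\rfloor$ for large $t_0$. Since every link has its own Poisson arrivals, the chain moves from that state to $\lfloor y(t_0)\rfloor$ in one slot with positive probability. The theorem follows.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{sec7}

\subsection{Upper Bounds}

The path $q_1(t)=\epsilon t$ has ratio $1/(1-\epsilon)$ in \eqref{rhoL}, so $\rho_1\le1$. The two-link example gives $\rho_L\le44/45$ for $L\ge2$.

For large $L$ we use a backlog that travels down the line and collects the fluid arriving behind it. Let $z=1.593\ldots$ attain the minimum that defines $c_*$, and let $\nu\in(0,1)$. For $t\in[0,L]$ and $0\le j\le L$, put
\[
D_j(t)=\min\{t,\ \nu t+e^{z(t-j)}\}.
\]
Then $D_0(t)=t$ and $D_j(0)=0$. So $q_j=D_{j-1}-D_j$ defines an initially empty path with rates $s_j=\dot D_j$.

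If $D_j(t)=t$, then $q_j(t)=0$. Otherwise, writing $x=e^{z(t-j)}$, we have $x<L$, $s_j=\nu+zx$ and $q_j\le(e^z-1)x$. Since $dt=dx/(zx)$,
\[
\int_0^L\frac{q_j}{s_j}\,dt\le\frac{e^z-1}{z}\int_0^L\frac{dx}{\nu+zx}=c_*\log\Big(1+\frac{zL}\nu\Big).
\]
Also $\area(q)=\int_0^L(t-D_L)\,dt\ge(1-\nu)L^2/2-1/z$. Whenever this lower bound is positive,
\begin{equation}\label{upper}
\rho_L\le\frac{c_*L\log(1+zL/\nu)}{(1-\nu)L^2/2-1/z}.
\end{equation}
For $L=50$ and $\nu=1/10$, the right side is less than $0.46$. Taking $\nu=1/\log L$ gives $\rho_L\le(2c_*+o(1))\log L/L$.

\subsection{Lower Bounds}

Let $f\ge0$ be a convex, locally Lipschitz function of $W=(W_1,\dots,W_L)\in\bR_+^L$, with $f(0)=0$. Let $d\ge0$ be any subgradient of $f$ at $W(t)$. Then $t'\mapsto f(W(t'))-d\cdot W(t')$ is minimized at $t$. So, for almost every $t$,
\[
\frac{d}{dt}f(W)=\sum_jd_j(1-s_j)\le\sum_j\frac{q_j}{s_j}-\sum_j\Big(2\sqrt{d_jq_j}-d_j\Big).
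\]
Integrating from the empty state shows that $\rho_L\ge\alpha$ if, at every $q\ne0$, some subgradient $d\ge0$ satisfies
\begin{equation}\label{hj}
\sum_j\Big(2\sqrt{d_jq_j}-d_j\Big)\ge\alpha|q|.
\end{equation}

For example, take $f=\sum_jW_j^2/(2L^2)$. Then $q_j/L^2\le d_j\le|q|/L^2$, so \eqref{hj} holds with $\alpha=1/L$. This proves that $\rho_L\ge1/L$, and hence that $\rho_1=1$.

The factor $\log L$ in \eqref{upper} comes from the leading edge of the backlog, where the queue sizes range over many scales. To match it, we use a function $f$ that detects this edge at every scale.

\subsubsection*{A Multiscale Potential}

Let $L$ be large, and put
\[
\lambda_0=\frac{(\log L)^3}L,\quad\lambda_1=\frac1{\log L},\quad \ell=\log\frac{\lambda_1}{\lambda_0},\quad\kappa=e^{-\lambda_1}c_*\ell,\quad U=\frac L{\log L}.
\]
For all integers $i\le L$, including nonpositive ones, and for $\lambda\in[\lambda_0,\lambda_1]$, define
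\[
w_i=\frac\kappa{(\max\{i,0\}+U)^2},\qquad M_i^\lambda=\max_{\max\{i,1\}\le j\le L}(1-\lambda)^{j-i}W_j.
\]
The potential is the convex function
\[
f(W)=\frac1\ell\int_{\lambda_0}^{\lambda_1}\sum_{i\le L}w_i(M_i^\lambda)^2\,\frac{d\lambda}\lambda .
\]

Fix $q\ne0$. For a given $\lambda$, call $j\in\{1,\dots,L\}$ a \emph{contact} if $M_j^\lambda=W_j$. The index $L$ is a contact, and $W_j>0$ at every contact. Setting $W_i=0$ for $i\le0$, we have $M_i^\lambda=\max\{W_i,(1-\lambda)M_{i+1}^\lambda\}$ for $i<L$. So the maximum defining $M_i^\lambda$ is attained at the first contact $j\ge i$.

For a contact $j$, let $j-n$ be the previous contact. If there is none, take $n=\infty$ and $W_{j-n}=0$. Put
\[
\Delta_j^\lambda=W_j-W_{j-n},\qquad d_j^\lambda=2W_j\sum_{0\le k<n}w_{j-k}(1-\lambda)^{2k}.
\]
If $j$ is not a contact, put $\Delta_j^\lambda=d_j^\lambda=0$. Let $\Delta_j$ and $d_j$ be the averages of these quantities under the probability measure $d\lambda/(\ell\lambda)$ on $[\lambda_0,\lambda_1]$. Then $d$ is a subgradient of $f$ at $W$, and $\sum_j\Delta_j=|q|$.

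\begin{lemma}\label{L3}
We have
\[
\sum_jd_j\le2\kappa\sum_j\Delta_j\Big(\frac1{j+U}-\frac1{L+U}+\frac2{U^2\lambda_0}\Big).
\]
\end{lemma}

\begin{proof}
From the definitions, $\sum_jd_j^\lambda\le2\sum_iw_iM_i^\lambda$. If $j$ is a contact and $j-n<i<j$, then $M_i^\lambda\le W_{j-n}+(1-\lambda)^{j-i}\Delta_j^\lambda$. So for every $i\le L$,
\[
M_i^\lambda\le\sum_{j\le i}\Delta_j^\lambda+\sum_{j>i}(1-\lambda)^{j-i}\Delta_j^\lambda.
\]
It follows that
\[
\sum_iw_iM_i^\lambda\le\sum_j\Delta_j^\lambda\Big(\sum_{i=j}^Lw_i+\frac{w_0}{\lambda_0}\Big).
\]
Comparison with an integral gives $\sum_{i=j}^Lw_i\le w_0+\kappa/(j+U)-\kappa/(L+U)$. Now use $w_0=\kappa/U^2$ and $\lambda_0\le1$, and average over $\lambda$.
\end{proof}

\begin{lemma}\label{L4}
For every $j$, we have $\sqrt{d_jq_j}\ge\kappa\Delta_j/(j+U)$.
\end{lemma}

\begin{proof}
If $W_j=0$ then $\Delta_j=0$. So assume that $W_j>0$, and put $\lambda_*=q_j/W_j$. Let $\varphi(\lambda)=\Delta_j^\lambda/W_j\in[0,1]$, with $\varphi=0$ outside $[\lambda_0,\lambda_1]$. We need two bounds for those $\lambda$ at which $j$ is a contact.

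First, if $n<\infty$ then $W_{j-n}=M^\lambda_{j-n}\ge(1-\lambda)^nW_j$. So in all cases $\Delta_j^\lambda\le(1-(1-\lambda)^{2n})W_j$. Since $w_i$ is nonincreasing in $i$,
\begin{equation}\label{b1}
d_j^\lambda q_j\ge2w_jW_jq_j\frac{1-(1-\lambda)^{2n}}{1-(1-\lambda)^2}\ge w_jW_j^2\,\varphi(\lambda)\frac{\lambda_*}\lambda .
\end{equation}
Second, if $\lambda>\lambda_*$ then $j\ge2$ and $W_{j-1}>(1-\lambda)W_j$. So $j-1$ is also a contact, and
\begin{equation}\label{b2}
\varphi(\lambda)=\lambda_*,\qquad d_j^\lambda q_j=2w_jW_jq_j\ge w_jW_j^2\,\varphi(\lambda).
\end{equation}
In particular $\Delta_j=0$ if $q_j=0$, so we may assume that $\lambda_*>0$.

Let $\theta_+$ and $\theta_-$ be the integrals of $\varphi(\lambda)\,d\lambda/\lambda$ over $\lambda\le\lambda_*$ and $\lambda>\lambda_*$, respectively. Their sum is $\theta=\ell\Delta_j/W_j$. By \eqref{b2}, $\varphi(\lambda)\le\lambda$ for $\lambda>\lambda_*$, so $\theta_-\le\lambda_1$. The substitution $\lambda=\lambda_*e^{-x}$ gives
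\[
\int_0^{\lambda_*}\varphi(\lambda)\frac{\lambda_*}\lambda\frac{d\lambda}\lambda=\int_0^\infty\varphi(\lambda_*e^{-x})\,e^x\,dx\ge e^{\theta_+}-1.
\]
The inequality holds because, among functions with values in $[0,1]$ and integral $\theta_+$, the indicator of $[0,\theta_+]$ has the smallest integral against $e^x$.

Now integrate \eqref{b1} over $\lambda\le\lambda_*$ and \eqref{b2} over $\lambda>\lambda_*$, both against $d\lambda/\lambda$. We get
\[
\frac{\ell\,d_jq_j}{w_jW_j^2}\ge e^{\theta_+}-1+\theta_-\ge e^{\theta_+}-e^{-\theta_-}=e^{-\theta_-}(e^\theta-1)\ge e^{-\lambda_1}c_*\theta^2.
\]
This says that $d_jq_j\ge\kappa w_j\Delta_j^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Only the asymptotic lower bound remains. By Lemmas \ref{L3} and \ref{L4}, and since $\sum_j\Delta_j=|q|$, inequality \eqref{hj} holds with
\[
\alpha=2\kappa\Big(\frac1{L+U}-\frac2{U^2\lambda_0}\Big).
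\]
Here $U=o(L)$, $U^2\lambda_0=L\log L$ and $\kappa\sim c_*\log L$. Hence $\rho_L\ge(2c_*-o(1))\log L/L$.
\end{proof}

\section{Conclusions and Future Work}

An error tolerance for BackPressure translates directly into a throughput guarantee. For the Proportional Scheduler, a tolerance that is fixed independently of the network costs a further factor of exactly $\rho_L$ in the worst case. This factor is less than one for two hops, and it is asymptotic to $2c_*\log L/L$ for long routes. A proof that an implementation is nearly maximum stable must therefore use more than a uniform error bound. It could use the size of the network, the structure of the schedules, or the way in which the solver errs.

Several questions remain. Our unstable schedule sets couple all links and serve many packets per slot, so the guarantee may be better for networks of input-queued switches. Our errors are chosen for the purpose, and we do not know whether rounding the queue sizes, or stopping a standard solver early, can do as much damage. Theorem \ref{T1} uses random order of service, so for FIFO queues with several routes per link we know only that the threshold is at most $\gamma\rho_L$. Finally, we have no closed form for $\rho_L$ for any $L\ge2$.

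\end{document}
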